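# A Sharp Identifiability Criterion for MR-Monitored Hyperthermia in the Small Diffusion Limit

Claude

*Autonomous unpublished manuscript*

In regional hyperthermia the temperature rise $v$ and the perfusion $w$ are coupled by the bio heat transfer equation, and an MR image shows only a combination $av+bw$ with $b>0$. We determine where one image fixes the temperature as the thermal diffusion length tends to zero. We assume a known lower bound $\underline w>0$ for the perfusion, a measured region of regular shape, and continuity of the coefficients and of the true perfusion near that region. Then the temperature at a measured point is Lipschitz stable if and only if the point can be joined to the set $\{av<b\underline w\}$ by a path of measured points on which $3av<b(w+2\underline w)$. Competing perfusions need not be smooth, bounded, or close to the true one. At all other measured points with $av\ne bw$, arbitrarily small data errors hide a temperature error of fixed size. For exact data on the whole body, the criterion characterizes uniqueness that persists under small changes of the true perfusion. We also prove a least squares estimate with an optimal isoperimetric exponent, a sufficient condition for crossing tissue interfaces, and global convergence of a modified SQP iteration.

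AMS MSC: 35R30, 35J61, 35B25, 92C55, 49M15

Keywords: Parameter identification, internal data, bio heat transfer equation, singular perturbation, SQP methods

## 1 Introduction

Regional hyperthermia supports radiotherapy and chemotherapy by warming a tumor with microwaves. The treatment must reach therapeutic temperatures without creating hot spots. How warm the tissue gets depends on its perfusion $w$, which is not known in advance. In the model of Pennes [15], the excess $v$ over the arterial temperature solves

$$
-\varepsilon^2\operatorname{div}(\kappa\nabla v)+wv=f\ \text{ in }\Omega,\qquad \gamma\,\partial_nv+v=g\ \text{ on }\Gamma=\partial\Omega, \tag{1}
$$

where $f$ is the absorbed power. We have scaled the equation so that $\varepsilon$ is the ratio of the thermal diffusion length to the size of the body. The former is about a centimeter, so small $\varepsilon$ is the natural regime.

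Gänzler, Volkwein and Weiser [9] describe the MR signal, after known offsets are removed, by

$$
m=av+bw\quad\text{in the measured region }\Omega_m . \tag{2}
$$

They recover $w$ by applying an SQP method to a Tikhonov functional. They prove that minimizers exist, and that the method converges to a locally unique one if a reference perfusion almost fits the data. Their analysis does not address whether the data determine the temperature at all.

The difficulty is already visible for $\varepsilon=0$. If $(v,w)$ solves $wv=f$ and $av+bw=m$, then so does $(bw/a,\,av/b)$. Cool, well perfused tissue thus gives the same signal as hot, poorly perfused tissue. For $\varepsilon>0$, diffusion links the choices made at neighboring points.

In this article we find the exact effect of that link. Let $w^\dagger$ be the true perfusion and $v_0=f/w^\dagger$ the limiting temperature. Suppose that all perfusions are known to satisfy $w\ge\underline w>0$. Among the measured points near which the coefficients are continuous, consider

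$$
A=\{av_0<b\underline w\},\qquad T=\{3av_0<b(w^\dagger+2\underline w)\}. \tag{3}
$$

On the *anchor set* $A$, the hot alternative violates the lower bound. This set includes weakly heated tissue and tissue with small $a/b$, such as fat. Let $D$ be the union of the connected components of $T$ that meet $A$. Writing $v(w)$ and $m(w)$ for the temperature and signal of a perfusion $w$, we define the worst case error

$$
\omega(x,\delta)=\limsup_{\varepsilon\to0}\ \sup\big\{|v(w)(x)-v(w^\dagger)(x)| : w\ge\underline w,\ \|m(w)-m(w^\dagger)\|_{L^\infty(\Omega_m)}\le\delta\big\}.
$$

Our main result, Theorems 3.1 and 3.4, concerns a regularly shaped region $\Omega_m$ near whose closure the coefficients and $w^\dagger$ are continuous. It states that for $x\in\Omega_m$

$$
\omega(x,\delta)=O(\delta)\ \text{ as }\delta\to0\quad\Longleftrightarrow\quad x\in D. \tag{4}
$$

Outside $D$ the error does not even tend to zero, unless $av_0=bw^\dagger$. For data on the whole body, Theorem 3.5 gives the corresponding statement about exact uniqueness.

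Linearization does not predict (4). The linearized problem is uniformly stable as long as $av_0<bw^\dagger$, whereas for small $\underline w$ the true threshold is one third of this value. The criterion is also nonlocal, since a warm layer can make the temperature of a cooler core undecidable. In the least squares norm of [9], a misfit $\delta$ allows an error of order $\delta+(\delta/\sqrt\varepsilon)^{d/(d-1)}$ on compact subsets of $D$, up to an exponentially small term. Here $d$ is the space dimension, and the second term cannot be improved in general.

Identification problems in hyperthermia are reviewed in [18], and inverse problems with internal data in [3]. The closest earlier result known to us is that of Bal and Ren [4]. For data of the form $wv^2$ they eliminate the coefficient and obtain non-uniqueness from a semilinear equation of Ambrosetti–Prodi type. We use the same elimination. Equations of the resulting kind can have many concentrating solutions [1, 7], but those results do not take a constraint on $w$ into account or locate the region of stability. For changes of the stability modulus in a different singular limit, see [8].

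Our tools come from reaction-diffusion theory: area conditions [6], invasion by the dominant phase [2], the sliding method and related Liouville theorems [5, 17], and the perimeter bound for phase transitions [13]. Blocking of fronts at interfaces is studied in [11]. To our knowledge, the characterization (4), the uniqueness criterion, and the isoperimetric estimate are new.

In §2 we fix the setting and analyze the problem at the scale $\varepsilon$. The identifiability theorems are proved in §3, and §4 treats the SQP iteration. An example and conclusions follow in §5 and §6.

## 2 The identification problem

### 2.1 Setting

Let $\Omega\subset\mathbf R^d$, $d\in\{2,3\}$, be a bounded connected open set with smooth boundary. Open sets and balls $B(x,r)$ are taken relative to $\bar\Omega$, and $\Omega_m\subset\bar\Omega$ is open. We make the following standing assumptions.

- The functions $\kappa,a,b,f,w^\dagger$ on $\bar\Omega$ and $g$ on $\Gamma$ are bounded and Borel measurable, and $\gamma,\underline w>0$ are constants.
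- We have $a\ge0$, and $\kappa$, $b$, $w^\dagger-\underline w$ are bounded below by positive constants.
- None of these quantities depends on $\varepsilon\in(0,1]$.

Let $G$ be the largest open set on which $\kappa,a,b,f,w^\dagger$ are continuous. We put

$$
k=a/b,\qquad c=w^\dagger-kv_0,\qquad M=w^\dagger-\underline w .
$$

The sets (3) are then

$$
A=\{x\in G\cap\Omega_m: M<c\},\qquad T=\{x\in G\cap\Omega_m: M<\tfrac32c\}.
$$

Note that $A\subset T$, that $c>0$ on $T$, and that $M\ge c$ means $kv_0\ge\underline w$.

Write $L_\varepsilon=-\varepsilon^2\operatorname{div}(\kappa\nabla\,\cdot)$ and $W_{\rm ad}=\{w\in L^2(\Omega):w\ge\underline w\}$. For $w\in W_{\rm ad}$, problem (1) has a unique weak solution $v(w)$, which is continuous on $\bar\Omega$ [14]. The maximum principle and Caccioppoli's inequality give

$$
|v(w)|\le\bar v:=\max\big(\|f\|_\infty/\underline w,\ \|g\|_\infty\big),\qquad \int_{B(x,\varepsilon)}|\nabla v(w)|^2\le C\varepsilon^{d-2}. \tag{5}
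$$

Here and below, $C$ is independent of $\varepsilon$, of $w$, and of the size of the data error.

Set $v^\dagger=v(w^\dagger)$, $m^\dagger=m(w^\dagger)$ and $c_\varepsilon=w^\dagger-kv^\dagger$. With $w\in W_{\rm ad}$ we associate the temperature error and the scaled misfit

$$
\phi=v(w)-v^\dagger,\qquad \rho=(m(w)-m^\dagger)/b=k\phi+w-w^\dagger .
$$

Subtracting the state equations, we find

$$
L_\varepsilon\phi+(c_\varepsilon-k\phi)\phi=-\rho\,v(w),\qquad k\phi\le M+\rho, \tag{6}
$$

with homogeneous Robin condition.

**LEMMA 2.1** *Let $O$ be open and $K\subset O$ compact. Let $z$ be a bounded weak solution of $L_\varepsilon z+qz=h$ in $O$, with homogeneous Robin condition on $O\cap\Gamma$ and bounded $q\ge q_0>0$. Then for $p\in\{2,\infty\}$ and small $\varepsilon$*

$$
\|z\|_{L^p(K)}\le C\|h\|_{L^p(O)}+Ce^{-1/(C\varepsilon)}\|z\|_{L^\infty(O)} .
$$

*The last term is absent if $O=\bar\Omega$.*

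*Proof* Fix $0<r<\operatorname{dist}(K,\bar\Omega\setminus O)$ and let $\chi=(e^{-s\operatorname{dist}(\cdot,K)/\varepsilon}-e^{-sr/\varepsilon})_+$. Testing with $\chi^2z$ gives

$$
q_0\|\chi z\|_{L^2}^2\le s^2\|\kappa\|_\infty\int_O(\chi+e^{-sr/\varepsilon})^2z^2+\|h\|_{L^2(O)}\|\chi z\|_{L^2}.
$$

For a small fixed $s>0$ this proves the case $p=2$.

The function $Y=(|z|-\|h\|_\infty/q_0)_+$ satisfies $L_\varepsilon Y+q_0Y\le0$ and $\partial_nY\le0$ weakly. By the same test it is exponentially small in $L^2$ on a neighborhood of $K$. Since $-\operatorname{div}(\kappa\nabla Y)\le0$, the local maximum principle [10, Thm. 8.17], with reflection at $\Gamma$, gives the case $p=\infty$. If $O=\bar\Omega$, take $\chi=1$. □

*Remark 1* Testing with $e^{-2s|y|}Y$ shows likewise that a bounded $Y\ge0$ with $-\operatorname{div}(\kappa\nabla Y)+q_0Y\le0$ in $\mathbf R^d$ vanishes. Hence bounded solutions of $-\operatorname{div}(\kappa\nabla Z)+qZ=h$ in $\mathbf R^d$ with $q\ge q_0$ satisfy $\|Z\|_\infty\le\|h\|_\infty/q_0$.

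### 2.2 Blow-up limits

**LEMMA 2.2** *Let $\varepsilon_j\to0$, $x_j\to x_*\in G$ and $w_j\in W_{\rm ad}$. Put $V_j(y)=v(w_j)(x_j+\varepsilon_jy)$ and $W_j(y)=w_j(x_j+\varepsilon_jy)$, and suppose that $W_j$ is locally bounded in $L^2$. Along a subsequence, the rescaled domains converge to $\mathbf R^d$ or to a half-space, $V_j\to V$ locally uniformly up to the boundary, and $W_j\rightharpoonup W\ge\underline w$. The limits satisfy*

$$
-\kappa(x_*)\Delta V+WV=f(x_*),
$$

*with Neumann condition in the half-space case.*

*Proof* By (5), $\operatorname{div}(\kappa\nabla V_j)$ is locally bounded in $L^2$, and the conormal derivative $\varepsilon_j\kappa(g-V_j)/\gamma$ tends to zero uniformly. The rescaled boundaries become flat and $2>d/2$. Hence the De Giorgi–Nash estimates [10, Ch. 8], [14] give uniform local Hölder bounds up to the boundary. The gradients are locally bounded in $L^2$ by (5), so we can pass to the limit in the weak formulation. □

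We extend half-space limits to $\mathbf R^d$ by even reflection. For $w_j=w^\dagger$, Remark 1 yields $V=v_0(x_*)$. Therefore $v^\dagger\to v_0$ and $c_\varepsilon\to c$ locally uniformly in $G$.

If the rescaled misfits $\rho_j$ tend to zero in $L^2_{\rm loc}$, then $W=w^\dagger-k\Phi$, where $\Phi=V-v_0(x_*)$. With all coefficients frozen at $x_*$, we obtain

$$
\kappa\Delta\Phi=(c-k\Phi)\Phi,\qquad k\Phi\le M\qquad\text{in }\mathbf R^d. \tag{7}
$$

The number $3/2$ in the definition of $T$ is the height of the homoclinic solution of $\psi''=\psi-\psi^2$. The next lemma shows that it is the relevant height in several dimensions as well.

**LEMMA 2.3** *For each $\theta<3/2$ there is $\eta_0>0$ such that every bounded solution $\psi\le\theta$ of $\Delta\psi=\psi-\psi^2$ in $\mathbf R^d$ satisfies either $\psi\equiv0$ or $\psi\ge\eta_0$ everywhere.*

*Proof* Remark 1, applied to $\psi_-$, shows that $\psi\ge0$. It also shows that $\psi\equiv0$ if $\sup\psi<1$.

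(i) *A barrier.* Choose $\lambda\in(0,1)$ with $\frac32\lambda^2>\theta$ and put $p(t)=\frac32\lambda^2\operatorname{sech}^2(\lambda t/2)$. Then $p''=\lambda^2p-p^2$, and $0\le p'\le p$ for $t\le0$.

For large $r_0$ there is a smooth convex radial function $\ell$ with $\ell(y)=|y|$ for $|y|\ge r_0$, $|\nabla\ell|\le1$ and $\Delta\ell\le1-\lambda^2$. It is obtained by rescaling a fixed smoothing of $|y|$. Choose $R>r_0$ with $p(r_0-R)\le\lambda^2$ and set $S(y)=p(\ell(y)-R)$ for $|y|\le R$. Wherever $|\nabla\ell|<1$ we have $S\le\lambda^2$, and hence $p''\ge0$. Thus

$$
\Delta S=p''|\nabla\ell|^2+p'\Delta\ell\le p''+(1-\lambda^2)p=S-S^2 .
$$

Moreover $S>0$, $S(0)\le\lambda^2$, and $S>\theta$ on $|y|=R$.

(ii) *Sliding.* Consider the set of centers $y_0$ such that $\psi(y_0+y)<S(y)$ for all $|y|\le R$. This set is open. At a limit point, $Z=S-\psi(y_0+\cdot)$ is nonnegative, is positive on $|y|=R$, and satisfies $\Delta Z\le(1-S-\psi)Z$. So $Z>0$ by the strong maximum principle, and the set is closed. If it is nonempty, it is all of $\mathbf R^d$. In that case $\psi\le\lambda^2<1$, so $\psi\equiv0$.

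By Harnack's inequality, $\psi(y_0+y)\le C_R\psi(y_0)$ for $|y|\le R$. The set is therefore nonempty as soon as $\psi(y_0)<\eta_0:=\min S/C_R$ at one point. □

**LEMMA 2.4** *Let $K\subset T$ be compact. There is $\eta>0$ such that for each $\tau\in(0,\eta)$ there are $R\ge1$ and $\varepsilon_0>0$ with the following property. If $\varepsilon<\varepsilon_0$, $w\in W_{\rm ad}$, $x\in K$ and*

$$
\int_{B(x,R\varepsilon)}\rho^2\le\varepsilon^d/R, \tag{8}
$$

*then $|\phi(x)|<\tau$ or $\phi(x)>\eta$. If $K\subset A$, the first alternative holds.*

*Proof* Take $\eta_0$ from Lemma 2.3 with $\theta=\max_KM/c$, and let $\eta=\eta_0\min_Kc/(1+\|k\|_\infty)$. If the claim fails, there are counterexamples with $R=j$, $\varepsilon_j<1/j$ and $x_j\to x_*\in K$. Since $w_j=w^\dagger-k\phi_j+\rho_j$, Lemma 2.2 applies and gives a bounded solution of (7) with $\phi_j(x_j)\to\Phi(0)$.

If $x_*\in A$, then $c-k\Phi\ge c-M>0$, so $\Phi=0$. Otherwise $k(x_*)>0$, and Lemma 2.3 applies to $\psi(y)=(k/c)\Phi(\sqrt{\kappa/c}\,y)$. It gives $\Phi=0$ or $\Phi(0)>\eta$. Each case contradicts the choice of the sequence. □

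## 3 Identifiability conditions

### 3.1 Sufficient conditions

The first theorem needs only the standing assumptions. In particular, it applies within each tissue of a piecewise continuous model.

**THEOREM 3.1** *Let $K\subset D$ be compact. There are $C$ and $\varepsilon_0>0$ such that for all $\varepsilon<\varepsilon_0$ and all $w\in W_{\rm ad}$, with $\delta_p=\|m(w)-m^\dagger\|_{L^p(\Omega_m)}$,*

$$
\|v(w)-v^\dagger\|_{L^\infty(K)}+\|w-w^\dagger\|_{L^\infty(K)}\le C\big(\delta_\infty+e^{-1/(C\varepsilon)}\big), \tag{9}
$$

$$
\|v(w)-v^\dagger\|_{L^2(K)}+\|w-w^\dagger\|_{L^2(K)}\le C\Big(\delta_2+\Big(\frac{\delta_2}{\sqrt\varepsilon}\Big)^{\frac d{d-1}}+e^{-1/(C\varepsilon)}\Big). \tag{10}
$$

*If $D=\bar\Omega$, the exponential terms can be omitted.*

*Proof* Since $w-w^\dagger=\rho-k\phi$, it suffices to estimate $\phi$.

(i) *Localization.* The set $K$ meets finitely many components of $T$, so we may assume that it lies in one. Cover $K$, together with finitely many paths leading to $A$, by small balls that lie in $\Omega$ or are centered on $\Gamma$. This gives a connected open set $O\supset K$ with $\bar O\subset D$ that contains a ball $B_A$ with $\bar B_A\subset A$. If $D=\bar\Omega$, take $O=\bar\Omega$. Chaining the Sobolev–Poincaré inequalities of the balls, we obtain

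$$
\|\chi\|_{L^{d/(d-1)}(O)}\le C\big(\|\nabla\chi\|_{L^1(O)}+\|\chi\|_{L^1(B_A)}\big)\quad\text{for }\chi\in H^1(\Omega). \tag{11}
$$

There is $c_0>0$ with $c_\varepsilon\ge2c_0$ on $O$ for small $\varepsilon$. Apply Lemma 2.4 to $\bar O$ and to $\bar B_A$, with $2\tau<\eta$ and $2\tau\|k\|_\infty\le c_0$, and take the larger of the two values of $R$. For small $\varepsilon$ the balls in (8) lie in $\Omega_m$. Let $\mathcal B$ be the set of $x\in O$ where (8) fails, and put

$$
E=\{x\in O:|\phi|\ge2\tau\},\qquad \chi=\min\big(1,(|\phi|/\tau-1)_+\big).
$$

Then $\chi=1$ on $E$, $\chi\in\{0,1\}$ on $O\setminus\mathcal B$, and $\chi=0$ on $B_A\setminus\mathcal B$.

(ii) *Uniformly small misfit.* By (5), it is enough to prove (9) for $\delta_\infty$ below a fixed small constant. Then $\mathcal B$ is empty. As $\chi$ is continuous and $O$ is connected, $\chi=0$ on $O$, and $E$ is empty.

(iii) *Misfit in $L^2$.* Let $x_1,\dots,x_n$ be a maximal $\varepsilon$-separated subset of $\mathcal B$. The balls $B(x_i,R\varepsilon)$ have bounded overlap, so $n\le C\delta_2^2\varepsilon^{-d}$. The balls $B(x_i,\varepsilon)$ cover $\mathcal B$, and $\nabla\chi=0$ almost everywhere in $O\setminus\mathcal B$. By (5) and the Cauchy–Schwarz inequality,

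$$
\|\nabla\chi\|_{L^1(O)}\le Cn\varepsilon^{d-1},\qquad \|\chi\|_{L^1(B_A)}\le Cn\varepsilon^d .
$$

Now (11) gives $|E|\le C(\delta_2^2/\varepsilon)^{d/(d-1)}$.

(iv) *Linear estimate.* On $O$, equation (6) can be written as $L_\varepsilon\phi+q\phi=h$ with

$$
q=c_\varepsilon-k\phi\,1_{O\setminus E}\ge c_0,\qquad h=k\phi^2\,1_E-\rho\,v(w).
$$

In case (ii) we have $\|h\|_\infty\le C\delta_\infty$. In general, $\|h\|_{L^2}\le C(|E|^{1/2}+\delta_2)$. Lemma 2.1 completes the proof. □

*Remark 2* The criterion can be checked on the data. Suppose that the signal is uniformly close to a continuous function $m_0$. Take for $w^\dagger$ the larger root of $bw^2-m_0w+af=0$, on a region where this root is real and exceeds $\underline w$. The patient's actual perfusion then plays the role of $w$ and needs no regularity. The inequality defining $T$ becomes $m_0-2b\underline w<2\sqrt{m_0^2-4abf}$.

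*Remark 3* Consider the functional $J(w)=\frac12\|m(w)-m^\delta\|_{L^2(\Omega_m)}^2+\frac12\|w-w_{\rm ref}\|_W^2$ of [9], with $\|m^\delta-m^\dagger\|_{L^2(\Omega_m)}\le\delta$. Every $w\in W_{\rm ad}$ with $J(w)\le J(w^\dagger)$ has $\delta_2\le2\delta+\|w^\dagger-w_{\rm ref}\|_W$. Thus (10) bounds the error of all global minimizers over $W_{\rm ad}$.

The middle term in (10) dominates $\delta_2$ once $\delta_2>\varepsilon^{d/2}$. It cannot be improved, because a hot inclusion is visible in the data only along its surface.

**PROPOSITION 3.2** *Let $x_0\in\Omega\cap D$ satisfy $M>c$, and let $\kappa,a,b,f,w^\dagger$ be $C^2$ near $x_0$. Let $K$ be a small closed ball about $x_0$. There is $C$ such that, for small $\varepsilon$ and $C\varepsilon^{d/2}\le\delta\le\sqrt\varepsilon/C$, some $w\in W_{\rm ad}$ satisfies*

$$
\|m(w)-m^\dagger\|_{L^2(\Omega)}\le\delta,\qquad \|v(w)-v^\dagger\|_{L^2(K)}\ge C^{-1}(\delta/\sqrt\varepsilon)^{d/(d-1)}.
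$$

*Proof* Lemma 2.1, applied to $v^\dagger-v_0$, gives $|v^\dagger-v_0|\le C\varepsilon^2$ on $K$. Let $B=B(x_0,r)\subset K$ with $r\ge2\varepsilon$, and put $\phi_0=1_B\,c/k$ and $w=w^\dagger-k\phi_0$. In $B$ we have $w=kv_0\ge\underline w$. Moreover, $\rho=k(\phi-\phi_0)$ and

$$
L_\varepsilon\phi+w\phi=w\phi_0+k\phi_0(v^\dagger-v_0).
$$

Let $\phi_1\in H_0^1(B)$ be obtained by cutting off $\phi_0$ linearly in a layer of width $\varepsilon$. Testing with $\phi-\phi_1$ gives

$$
\|\phi-\phi_0\|_{L^2}^2\le C\big(\varepsilon^2\|\nabla\phi_1\|_{L^2}^2+\|\phi_0-\phi_1\|_{L^2}^2+\varepsilon^4r^d\big)\le C\varepsilon r^{d-1}.
$$

So the squared misfit is at most $C_1\varepsilon r^{d-1}$. If $r/\varepsilon$ is large, we also have $\|\phi\|_{L^2(K)}^2\ge r^d/C$. Choose $r$ such that $C_1\varepsilon r^{d-1}=\delta^2$. □

### 3.2 Necessary conditions

For the converse we put $F=\overline{\Omega_m}$ and assume:

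**(H)** $F\subset G$, and every point of $F$ has arbitrarily small open neighborhoods whose intersection with $\Omega_m$ is connected.

The second condition holds for Lipschitz regions and for $\Omega_m=\bar\Omega$. Jumps of the coefficients away from $F$ are allowed.

We first show that approximate solutions of (7) produce admissible perfusions with small misfit.

**LEMMA 3.3** *Assume (H), and let $\phi_\varepsilon$ be uniformly bounded Borel functions on $\bar\Omega$. Suppose that for all sequences $\varepsilon_j\to0$ and $F\ni x_j\to x_*$, a subsequence of $\phi_{\varepsilon_j}(x_j+\varepsilon_j\,\cdot)$ converges locally uniformly to a $C^2$ function $\Phi$ with*

$$
k\Phi\le M,\qquad |\kappa\Delta\Phi-(c-k\Phi)\Phi|\le\zeta .
$$

*Here the coefficients are frozen at $x_*$, and $\Phi$ satisfies the Neumann condition if the limit domain is a half-space. Then $w_\varepsilon=\max(\underline w,\,w^\dagger-k\phi_\varepsilon)$ satisfies*

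$$
\limsup_{\varepsilon\to0}\sup_F|v(w_\varepsilon)-v^\dagger-\phi_\varepsilon|\le\frac{\zeta}{\underline w},\qquad \limsup_{\varepsilon\to0}\sup_F|m(w_\varepsilon)-m^\dagger|\le\frac{\|a\|_\infty\zeta}{\underline w}.
$$

*Proof* Apply Lemma 2.2 along points that realize either upper limit. Then $W=w^\dagger-k\Phi$, and $Z=V-v_0(x_*)-\Phi$ solves

$$
-\kappa\Delta Z+WZ=\kappa\Delta\Phi-(c-k\Phi)\Phi .
$$

By Remark 1, $|Z|\le\zeta/\underline w$. The two quantities in question tend to $|Z(0)|$ and $a(x_*)|Z(0)|$, respectively. □

**THEOREM 3.4** *Assume (H) and let $x_0\in\Omega_m\setminus D$.*

*a) If $c(x_0)>0$, then for each $\delta>0$ and all sufficiently small $\varepsilon$ there is $w\in W_{\rm ad}$ with*

$$
\|m(w)-m^\dagger\|_{L^\infty(\Omega_m)}\le\delta,\qquad \big|v(w)(x_0)-(v_0+c/k)(x_0)\big|\le\delta .
$$

*b) If $c(x_0)<0$, then $\inf_{\delta>0}\omega(x_0,\delta)>0$.*

*c) If $c(x_0)=0$, then $\omega(x_0,\delta)\ge\sqrt\delta/C$ for small $\delta$.*

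*Together with Theorem 3.1, this proves (4).*

*Proof* Steps (i)–(iii) prove a).

(i) *A transition profile.* For $\nu\in(0,1)$ consider

$$
\Psi''+\nu\Psi'=\Psi-\Psi^2,\qquad \mathcal E=\tfrac12\Psi'^2-\tfrac12\Psi^2+\tfrac13\Psi^3 .
$$

Let $\Psi$ follow the positive branch of the unstable manifold of $0$. Since $\mathcal E'=-\nu\Psi'^2$, the orbit stays in $\{\mathcal E<0,\ \Psi>0\}$ and converges to the equilibrium $1$. Hence

$$
\Psi(-\infty)=0,\qquad\Psi(\infty)=1,\qquad|\Psi'|\le1,\qquad\beta:=\sup\Psi\in[1,\tfrac32).
$$

The strict inequality $\beta<3/2$ will let us place the transition layer inside $T$ when necessary.

(ii) *Position of the layer.* Let $Q=\{x\in F:0<c\le M\}$. We claim that there are disjoint compact sets $F_0,F_1\subset F$ with

$$
x_0\in F_1,\qquad F\setminus F_0\subset Q,\qquad M\ge\beta c\ \text{ on }F\setminus(F_0\cup F_1). \tag{12}
$$

If $x_0\notin T$, then $M>\beta c>0$ near $x_0$. We take $F_1=\{x_0\}$ and let $F_0$ be the complement in $F$ of a small open ball about $x_0$.

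If $x_0\in T$, let $U$ be the component of $\{x\in F:M<\frac32c\}$ containing $x_0$. By (H), each point of $U$ has an open neighborhood whose intersection with $\Omega_m$ is a connected subset of $T$. It follows that $U$ is open in $F$, and that $U\cap\Omega_m$ is connected and dense in $U$. As $x_0\notin D$, the set $U\cap\Omega_m$ misses $A$. Therefore $U\subset Q$. Take

$$
F_0=F\setminus U,\qquad F_1=\{x_0\}\cup\{x\in U:M\le\beta c\}.
$$

The set $F_1$ is closed because $\beta<3/2$ and $M>0$. This proves (12).

(iii) *The competitor.* Smooth functions with vanishing normal derivative are dense in $C(\bar\Omega)$. So there is such a function $\xi$ with $\xi<0$ on $F_0$ and $\xi>0$ on $F_1$. By Sard's theorem we may assume that $0$ is a regular value. Choose a positive $\sigma\in C(\bar\Omega)$ with $\sigma|\nabla\xi|=\sqrt{c/\kappa}$ on $F\cap\{\xi=0\}$. On $Q$ we have $k\ge k_0:=\underline w/\bar v$. Define

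$$
\phi_\varepsilon=\frac{c}{\max(k,k_0)}\,\Psi\Big(\frac{\sigma\xi}{\varepsilon}\Big).
$$

To verify the hypothesis of Lemma 3.3, pass to a subsequence with $\xi(x_j)/\varepsilon_j\to t\in[-\infty,\infty]$.

- If $t=-\infty$, then $\Phi=0$.
- If $t=+\infty$, then $x_*\in Q$ and $\Phi=c/k$, which solves (7).
- If $t$ is finite, then $\xi(x_*)=0$ and $\Phi(y)=(c/k)\Psi(\sigma t+\sigma\nabla\xi(x_*)\cdot y)$.

In the last case $k\Phi\le\beta c\le M$ by (12). The Neumann condition holds because $\partial_n\xi=0$. Finally,

$$
|\kappa\Delta\Phi-(c-k\Phi)\Phi|=\frac{c^2}{k}\,\nu|\Psi'|\le\frac{\|c\|_\infty^2}{k_0}\,\nu .
$$

Since $\phi_\varepsilon(x_0)\to(c/k)(x_0)$, Lemma 3.3 with small $\nu$ proves a).

(iv) *The case $c(x_0)<0$.* Freeze the coefficients at $x_0$ and choose $s\in(0,\frac12)$ with $s|c|\le M$. Let $\Psi$ now solve

$$
\Psi''+\frac{d-1}r\Psi'=\Psi-\Psi^2,\qquad\Psi(0)=1+s,\quad\Psi'(0)=0 .
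$$

The energy $\mathcal E$ is negative and decreasing. Hence $0<\Psi\le1+s$ and $\int^\infty\Psi'^2r^{-1}\,dr<\infty$. If the limit of $\mathcal E$ exceeded its value at the equilibrium $1$, the orbit would approach a nonconstant periodic orbit of the undamped equation, and this integral would diverge. So $\Psi\to1$.

Consequently

$$
\Phi_0(y)=\frac{|c|}{k}\Big(\Psi\big(\sqrt{|c|/\kappa}\,|y|\big)-1\Big)
$$

solves (7) and tends to zero at infinity. The blow-up limits of $\phi_\varepsilon(x)=\Phi_0((x-x_0)/\varepsilon)$ are $0$ and translates of $\Phi_0$. When a translate occurs on a half-space, its center lies on the boundary, so the Neumann condition holds. Lemma 3.3 applies with $\zeta=0$ and gives $\omega(x_0,\delta)\ge s|c|/k$ for every $\delta>0$.

(v) *The case $c(x_0)=0$.* Take $\phi_\varepsilon=-s\chi$, where $0\le\chi\le1$ is continuous, $\chi(x_0)=1$, and $|c|\le s$ on the support of $\chi$. The blow-up limits are constants, and Lemma 3.3 applies with $\zeta=(1+\|k\|_\infty)s^2$. It yields a misfit of at most $Cs^2$ and an error of at least $s-Cs^2$ at $x_0$. □

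### 3.3 Exact data

The same threshold governs uniqueness without noise. We use the standard fact that a semilinear Robin problem has a solution between any ordered pair of bounded weak sub- and supersolutions. It follows by monotone iteration; see [16].

**THEOREM 3.5** *Let $\Omega_m=G=\bar\Omega$. The following statements are equivalent.*

*a) $3av_0<b(w^\dagger+2\underline w)$ everywhere, and $av_0<b\underline w$ somewhere.*

*b) There are $\delta_0,\varepsilon_0>0$ such that for $\varepsilon<\varepsilon_0$, every $w'\in W_{\rm ad}$ with $\|w'-w^\dagger\|_\infty\le\delta_0$ is the only element of $W_{\rm ad}$ with signal $m(w')$.*

*Proof* Statement a) says that $D=\bar\Omega$. We write $v'=v(w')$ and $v''=v(w'')$.

(i) *Sufficiency.* Let $m(w'')=m(w')$. The maximum principle gives $\|m(w')-m^\dagger\|_\infty\le C\delta_0$. By (9) without the exponential term, $(v',w')$ and $(v'',w'')$ both lie within $C\delta_0$ of $(v^\dagger,w^\dagger)$. The difference $z=v''-v'$ solves $L_\varepsilon z+(w''-kv')z=0$. The potential is positive for small $\delta_0$ and $\varepsilon$. Hence $z=0$ and $w''=w'$.

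(ii) *Necessity when $c>0$ everywhere.* Let $x_0\notin D$, and take $w''$ from Theorem 3.4 a), with scaled misfit $\rho$. With $\mu=m(w'')/b$, consider

$$
L_\varepsilon v+(\mu-kv)v=f,\qquad\gamma\,\partial_nv+v=g. \tag{13}
$$

For constant $s$, the function $v^\dagger+s$ has interior residual $s(c_\varepsilon-ks)+\rho(v^\dagger+s)$ and boundary residual $s$. If $s=\pm C\delta$, with $C$ large and $\delta$ small, both have the sign of $s$. So (13) has a solution $v'$ within $C\delta$ of $v^\dagger$.

The perfusion $w'=\mu-kv'$ is within a multiple of $\delta$ of $w^\dagger$. It is therefore admissible, and $m(w')=m(w'')$. The two temperatures differ at $x_0$ by nearly $c/k$, so b) fails.

(iii) *Necessity when $c(x_0)\le0$ for some $x_0$.* Let $w'=w^\dagger-\delta$ with small $\delta>0$. Then $w'-kf/w'<0$ near $x_0$. For small $\varepsilon$, the first Robin eigenvalue $\lambda_1$ of $L_\varepsilon+w'-kv'$ is therefore negative. Let $e_1\ge0$ be a corresponding eigenfunction, which is bounded.

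Consider (13) with $\mu=m(w')/b$. For small $s>0$, the function $v'-se_1$ has residual $-s\lambda_1e_1-ks^2e_1^2\ge0$ and is a supersolution. The constant $-\bar v-1$ is a subsolution below it. We obtain a solution $v''\le v'-se_1$. The perfusion $w''=\mu-kv''\ge w'$ is admissible, differs from $w'$, and has the same signal. □

### 3.4 Tissue interfaces

Stability can also pass from one tissue to the next. Let $x_0\in\Omega\cap\Omega_m$ lie on a $C^1$ hypersurface $\Sigma$. Suppose that near $x_0$ the functions $\kappa,a,b,f,w^\dagger$ are continuous up to $\Sigma$ from either side. We mark their one-sided limits at $x_0$ by $\pm$ and set

$$
v^*=\max(v_{0,-},v_{0,+}),\qquad c_\pm^*=w_\pm^\dagger-k_\pm v^* .
$$

We assume

$$
M_-<\tfrac32c_-^*,\qquad M_+\max_\pm(\kappa_\pm k_\pm)<\tfrac32k_+\min_\pm(\kappa_\pm c_\pm^*). \tag{14}
$$

Then $M_\pm<\frac32c_\pm^*\le\frac32c_\pm$. Near $x_0$, the two sides therefore lie in components $U_-$ and $U_+$ of $T$.

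**THEOREM 3.6** *Assume (14). If (9) holds for every compact subset of $U_-$, then it holds for every compact subset of $U_+$.*

*Proof* Let $\varepsilon_j\to0$ and $\|\rho_j\|_{L^\infty(\Omega_m)}\to0$. It suffices to show that $\phi_j\to0$ at one fixed point of $U_+$. Indeed, that point can then replace the anchor in step (ii) of the proof of Theorem 3.1, and step (iv) is unchanged.

(i) *Reduction to a flat interface.* Choose coordinates with $x_0=0$ and $\Sigma=\{t=0\}$, where $t=x_d-\sigma(x')$ and $\nabla\sigma(0)=0$. Let $\mathcal Z=\{|x'|\le r,\ |t|\le r\}$ with small $r$.

The proof of Lemma 2.4 applies to points of $\mathcal Z$ with $|t|/\varepsilon_j\to\infty$. Hence there is $\eta>0$ with the following property. For each small $\tau$ there is $R$ such that, for large $j$, either $|\phi_j|<\tau$ or $\phi_j>\eta$ at each point of the connected sets

$$
\mathcal Z_\pm^j=\{x\in\mathcal Z:\pm t\ge R\varepsilon_j\}.
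$$

We take $\tau$ so small that $k_\pm\tau<c_\pm^*$. By hypothesis, the first alternative holds on $\mathcal Z_-^j$.

Now blow up at $x_0$ as in Lemma 2.2. The limit coefficients are constant on $\{\pm y_d>0\}$. By Remark 1, the limit of $v^\dagger$ is at most $v^*$, and the limit $\Phi$ of $\phi_j$ is nonnegative. Thus

$$
\operatorname{div}(\kappa\nabla\Phi)\ge c^*\Phi-k\Phi^2,\qquad k\Phi\le M,\qquad\Phi\le\tau\ \text{ for }y_d<-R .
$$

(ii) *The limit vanishes.* The maximum of finitely many tangential translates of $\Phi$ satisfies the same inequalities. So does their limit $\Theta=\sup_{y'}\Phi(y',y_d)$. In the variable $s=\int_0^{y_d}\kappa^{-1}$ we get

$$
\Theta''\ge\kappa c^*\Theta-\kappa k\Theta^2
$$

in the sense of measures. Near $-\infty$, the function $\Theta$ is therefore convex and nondecreasing, and $\Theta$ and $\Theta'$ tend to zero.

Suppose that $\Theta\not\equiv0$. Let $(-\infty,s_1)$, $s_1\le\infty$, be the maximal interval on which $\Theta$ is nondecreasing, and put $\Theta_1=\Theta(s_1)$. Since $\Theta$ is convex where it is small, $\Theta_1>0$. Since $\Theta''$ is bounded below, $\Theta'(s_1-)=0$; if $s_1=\infty$, this holds along a sequence. Multiplying by $\Theta'\ge0$ and integrating, we obtain

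$$
0\ge\tfrac12\Theta_1^2\inf_{s<s_1}(\kappa c^*)-\tfrac13\Theta_1^3\sup_{s<s_1}(\kappa k).
$$

By (14), this gives $k_-\Theta_1>M_-$ if $s_1\le0$, and $k_+\Theta_1>M_+$ if $s_1>0$. Both contradict $k\Theta\le M$.

So $\Phi=0$, and for large $j$ the first alternative also holds on $\mathcal Z_+^j$. As $\tau$ is arbitrary, the claim follows. □

*Remark 4* Suppose that $\kappa$ and $k>0$ do not jump at $x_0$, and that the plus side is less perfused and warmer, that is, $w_+^\dagger\le w_-^\dagger$ and $v_{0,+}\ge v_{0,-}$. This is the typical situation of a tumor in muscle. Then (14) reduces to $M_+<\frac32c_+$, the inequality that defines $T$. Such a tumor needs no anchor of its own.

## 4 SQP Method

It remains to compute the temperature on $D$ without a good initial guess. Let $m^\delta\in L^\infty(\Omega_m)$ be given and put $\mu=m^\delta/b$ in $\Omega_m$. Outside $\Omega_m$ we freeze the perfusion: there $\mu$ is a bounded reference value, and in this section $k$ is set to zero.

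Without regularization, an SQP step from a point with zero misfit and zero multiplier is a Newton step for (13). We safeguard the potential of this step by a constant $q_0>0$. To this end, define

$$
N(x,s)=-(\mu+k\bar v)\bar v+\int_{-\bar v}^s\max(\mu-2kt,\,q_0)\,dt .
$$

This function is concave in $s$ and satisfies $N_s\ge q_0$. It equals $(\mu-ks)s$ whenever $s\ge-\bar v$ and $\mu-2ks\ge q_0$.

**Algorithm 1 (Safeguarded SQP method)**

a) Choose any $v^0\in L^\infty(\Omega)$ and set $j=0$.

b) Solve $L_\varepsilon v^{j+1}+N_s(v^j)(v^{j+1}-v^j)+N(v^j)=f$ with the boundary condition of (1).

c) Set $w^{j+1}=\mu-kv^{j+1}$, increase $j$, and return to b).

The convergence proof is the classical quasilinearization argument [12].

**THEOREM 4.1** *The iterates converge to the unique bounded solution $\hat v$ of $L_\varepsilon\hat v+N(\hat v)=f$ with the boundary condition of (1). The errors $e_j=\|\hat v-v^j\|_\infty$ satisfy*

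$$
e_{j+1}\le\min(\vartheta e_j,\,Ce_j^2)\quad\text{for }j\ge1,
$$

*where $\vartheta<1$ and $C$ depend on $q_0$ and on bounds for $\mu$ and $v^0$, but not on $\varepsilon$. If $K\subset D$ is compact, $q_0<\min_Kc$, and $\varepsilon$ and $\delta=\|m^\delta-m^\dagger\|_{L^\infty(\Omega_m)}$ are small, then*

$$
\|\hat v-v^\dagger\|_{L^\infty(K)}\le C\big(\delta+e^{-1/(C\varepsilon)}\big).
$$

*Proof* Since $N_s\ge q_0$, large constants of either sign are super- and subsolutions. So $\hat v$ exists and is bounded independently of $\varepsilon$. It is unique by monotonicity.

The differences $z^j=\hat v-v^j$ satisfy

$$
L_\varepsilon z^{j+1}+N_s(v^j)z^{j+1}=h_j:=N(v^j)+N_s(v^j)z^j-N(\hat v),\qquad0\le h_j\le k(z^j)^2 .
$$

Hence $0\le z^{j+1}\le Ce_j^2$. For $j\ge1$ we also have $h_j\le(N_s(v^j)-q_0)z^j$, and therefore $e_{j+1}\le(1-q_0/\|N_s(v^j)\|_\infty)\,e_j$. The iterates thus stay uniformly bounded, which gives $\vartheta<1$.

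On a neighborhood of $K$ we have $\mu-2kv^\dagger=c_\varepsilon+O(\delta)\ge q_0$, so $N(v^\dagger)=w^\dagger v^\dagger+O(\delta)$. There, $\hat v-v^\dagger$ solves a linear equation with potential at least $q_0$ and right-hand side $O(\delta)$. Lemma 2.1 gives the last estimate. □

## 5 An example

We illustrate the criterion with artificial data. Let $\Omega$ be the unit ball, $\Omega_m=\bar\Omega$, $\kappa=a=b=1$, $w^\dagger=7$ and $\underline w=1$. Let $f=7v_0$, where $v_0$ is continuous and radial. Suppose that $v_0=2$ on the core $|x|\le1/3$, that it increases to a value $v_{\max}\in(2,7)$ at $|x|=1/2$, and that it then decreases to zero at $\Gamma$. Here

$$
A=\{v_0<1\},\qquad T=\{v_0<3\},\qquad c=7-v_0>0 .
$$

The linearized problem is uniformly stable for every such $v_{\max}$. The power and the limiting signal in the core do not depend on $v_{\max}$.

If $v_{\max}<3$, then $D=\bar\Omega$. For small $\varepsilon$ the image determines the perfusion among all admissible ones, and the core is at about $37+2=39$ °C.

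If $v_{\max}\ge3$, the core is cut off from the anchor. By step (ii) in the proof of Theorem 3.5, for small $\varepsilon$ there are two admissible perfusions with exactly the same image. One is arbitrarily close to $w^\dagger$ and gives about 39 °C at the center. The other gives about 44 °C.

## 6 Conclusion

For small diffusion, and under (H), one MR image stably determines the temperature precisely on those components of $\{3av_0<b(w^\dagger+2\underline w)\}$ that contain an anchor. On these components it excludes hidden hot spots, with no assumption on competing perfusions beyond the lower bound. At other measured points a stable reconstruction requires further information, such as the prior expressed by a regularization term.

The results are asymptotic, and our compactness arguments give no explicit value for $\varepsilon_0$. The interface condition (14) is only shown to be sufficient. A complete criterion for data that extend across jumps of the coefficients remains open.
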